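# Optimal rates for estimating a density from an imperfect simulation model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The density of the outcome of a technical system is often estimated from a simulation model which has been corrected by a few experiments. The standard bound on the $L_1$ error is $\tau^{r/(r+1)}$, where $\tau$ is the error of the corrected model and $r$ is the smoothness of the density. For noise-free experiments and smooth input densities we determine the minimax $L_1$ risk as a function of the number of experiments and of the model error, for both deterministic and randomized sequential designs. The result covers every dimension $d\ge2$, every model smoothness $p\ge2$ and every $r>0$, and it needs no lower bound on the gradient of the model. It is sharp up to constants, except for a logarithmic factor at $p=d$. For $p>d$, where Sard's theorem holds, the standard bound is not optimal, and the true rate is governed by the near-critical values of the model.

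**MSC2020 subject classifications:** Primary 62G07; secondary 62C20, 65C05, 58K05.

**Keywords and phrases:** Density estimation, imperfect models, $L_1$ error, minimax rate, Sard's theorem, surrogate models.

**Contents**

1. Introduction
2. A new method for estimating the density from a surrogate model
3. Main results
4. Application to randomly sampled data
5. Proofs

## 1. Introduction

The outcome of an experiment with a technical system depends on uncertain inputs, and its density is one of the most informative descriptions of the resulting uncertainty. Experiments are expensive, while simulation models are cheaper but inexact. The usual remedy is to correct the model by a few experiments and to propagate the input distribution through the corrected model, the so-called surrogate.

Kernel density estimates based on surrogates were analyzed by Devroye, Felber and Kohler (2013), Bott, Felber and Kohler (2015) and Felber, Kohler and Krzyżak (2015). Kohler and Krzyżak (2021) extended the theory to imperfect models. They showed that combining a model with real data can give a better error bound than either source alone; see Kersting and Kohler (2020) for a review. Ditkowski, Fibich and Sagiv (2020) studied the unsmoothed density of a spline surrogate. They obtained the rate $n^{-(p-1)/d}$ from $n$ evaluations of a $p$ times differentiable function whose gradient is bounded away from zero. These results are upper bounds for particular estimates.

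Our setting is the following. The input $X$ has a known density $f$ on $Q=[0,1]^d$. The outcome is $Y=m^*(X)$ with an unknown function $m^*$, and we want to estimate the density $g$ of $Y$. We know a simulation model $m$ such that $m^*-m$ is smooth and of size $\alpha$, and we may observe $m^*$ at $n$ points. This is a version of the noise-free case $\alpha_n^*=0$ of Kohler and Krzyżak (2021). The choice $m=0$, $\alpha=1$ gives the ordinary computer experiment.

Given a surrogate $\hat m$, a kernel $K$ and $K_h=h^{-1}K(\cdot/h)$, the usual estimate with unlimited artificial data is
$$\tilde g_h(y)=\int_Q K_h(y-\hat m(x))f(x)\,dx. \tag{1.1}$$
If $\hat m$ has error $\tau$ and $g$ has smoothness $r$, its $L_1$ error is at most of order $h^r+\tau/h$. With the best bandwidth and the attainable accuracy $\tau=\alpha n^{-p/d}$, this gives
$$(\alpha n^{-p/d})^{r/(r+1)}. \tag{1.2}$$

We ask what the best possible rate is, over all designs and all estimates. It turns out that (1.2) can be improved in three ways, and that together they give the minimax rate.

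- If $p>d$, smoothing is needed only on a small set of near-critical values.
- Random designs average the error of the surrogate along its level sets.
- If $g$ is very smooth, the experiments should be concentrated near a few level sets.

The main difficulty is the case $p>d$. Bounds on the set of near-critical values go back to Yomdin (1983). We need in addition a sharp stability estimate for the density outside such a set. We obtain it by decomposing the input distribution into curves along which both the system and the surrogate are monotone. The decomposition combines the transformation of Rosenblatt (1952) with the parametrization theorems of Binyamini and Novikov (2021) and Novikov and Zak (2023). The idea of controlling the distribution of a polynomial by o-minimality is taken from Basu et al. (2021).

Our randomized estimates build on multilevel Monte Carlo (Heinrich and Sindambiwe (1999), Giles, Nagapetyan and Ritter (2015)) and on conditional density estimates (L'Ecuyer, Puchhammer and Ben Abdellah (2022)). Refinement near level sets is familiar from level set approximation, cf. Bachoc, Cesari and Gerchinovitz (2021). The lower bound applies the method of Bakhvalov (1959) to a measure preserving variant of the counterexample of Whitney (1935).

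We use the following notation. For $p>0$, the Hölder norm $\|\phi\|_{(p)}$ is the largest supremum norm of a derivative of order at most $\lceil p\rceil-1$, plus the largest Hölder constant, with exponent $p-\lceil p\rceil+1$, of a derivative of order $\lceil p\rceil-1$. We write $a\lesssim b$ if $a\le cb$ for a constant depending only on $d,p,r$ and the constants in the assumptions, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constant $c$ may change from line to line. Truncation is denoted by $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$.

Section 2 introduces the basic estimate. Section 3 contains the main results, Section 4 applies them to randomly sampled data, and Section 5 contains the proofs.

## 2. A new method for estimating the density from a surrogate model

Gluing local polynomial interpolants by a smooth partition of unity gives, for each $M\in\mathbb N$, a standard linear operator $\mathcal I_M$ for functions on $(0,1)^\ell$. It uses $\lesssim M^\ell$ function values and satisfies
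$$\|\phi-\mathcal I_M\phi\|_\infty+M^{-1}\|\nabla(\phi-\mathcal I_M\phi)\|_\infty\lesssim M^{-p}\|\phi\|_{(p)},\qquad \|\mathcal I_M\phi\|_{(p)}\lesssim\|\phi\|_{(p)}. \tag{2.1}$$
Our default surrogate is
$$\hat m=m+\mathcal I_M(m^*-m),\qquad M=\lceil n^{1/d}\rceil. \tag{2.2}$$

Let $K$ be Lipschitz and supported in $[-1,1]$, with $\int K=1$ and vanishing moments of orders $1,\dots,\lceil r\rceil$. Let $\hat g_0$ be the density of the absolutely continuous part of the distribution of $\hat m(X)$. This unsmoothed density is very accurate at most points, but it can be far from $g$ near critical values. We therefore restrict it to a band around the kernel estimate:
$$\hat g(y)=\tilde g_h(y)+T_{c_1h^r}\bigl(\hat g_0(y)-\tilde g_h(y)\bigr). \tag{2.3}$$
Here $c_1$ is a sufficiently large constant. The estimate does not need to locate any critical point. Two further estimates, for random designs and for very smooth densities, are constructed in Subsection 5.4.

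## 3. Main results

Fix $d\ge2$, $p\ge2$, $r>0$ and $C>0$. For $\alpha\in(0,1]$ we use the following assumptions.

- **(A1)** $X$ has a density $f$ on $Q$ with $\|f\|_{(p)}\le C$.
- **(A2)** $\|m\|_{(p)}\le C$ and $\|m^*-m\|_{(p)}\le C\alpha$ on $Q$.
- **(A3)** $Y=m^*(X)$ has a density $g$ with $\|g\|_{(r)}\le C$ on $\mathbb R$.

A procedure knows $f$, $m$, $\alpha$ and the fixed parameters. It evaluates $m^*$ at no more than $n$ points, each of which may depend on the earlier results, and returns an estimate $\hat g$. Set
$$\mathcal R_\iota(n,\alpha)=\inf\ \sup\ \mathbf E\int|\hat g(y)-g(y)|\,dy.$$
The supremum is over all $(f,m,m^*)$ satisfying (A1)–(A3). The infimum is over deterministic procedures if $\iota=0$ and over randomized procedures if $\iota=1$.

Put $\delta=n^{-1/d}$ and $q=\max\{p,d\}$. For $h\in(0,1]$ define
$$\begin{aligned}
\rho(h)&=\min\bigl\{1,\max\{h^{1/q},(h/\delta)^{1/(q-1)}\}\bigr\}, & u(h)&=\rho(h)^{q-d},\\
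\tau(h)&=\alpha\min\{\delta,(nh)^{-1/(d-1)}\}^p, & N(h)&=\max\{1,nh/u(h)\}.
\end{aligned}$$
Here $u(h)$ will be the measure of the output values that need smoothing at resolution $h$. The number of experiments available per interval of length $h$ of these values is $N(h)$, and the attainable accuracy of the surrogate is $\tau(h)$. Let $h_\iota\in(0,1]$ solve
$$h^r=\min\{1,\tau(h)/h\}\,N(h)^{-\iota/2}. \tag{3.1}$$
The right side is continuous and nonincreasing with values in $(0,1]$, so there is exactly one solution. Set $\psi_\iota(n,\alpha)=u(h_\iota)\,h_\iota^r$.

**Theorem 1.** *There is a constant $C_0=C_0(d,p,r)$ such that the following holds for $C\ge C_0$, all $n\in\mathbb N$, all $\alpha\in(0,1]$ and $\iota\in\{0,1\}$.*

*(a) If $p\ne d$, then $\mathcal R_\iota(n,\alpha)\asymp\psi_\iota(n,\alpha)$. If $p=d$, the upper bound holds, and the lower bound holds up to a power of $\log(2n/\alpha)$.*

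*(b) Up to a power of $\log(2n/\alpha)$, the lower bound holds for one fixed $C^\infty$ input density. If $p<d$ and $r\le d-1$, it holds without this loss for the uniform input density.*

Solving (3.1) makes the rate explicit. Let
$$\xi=\alpha n^{pr/d},\qquad \kappa=(p-1)(r+1)+\iota\,\frac{d-1}2,\qquad b_\iota=\frac p{d-1}+\frac\iota2.$$
For $p\ge d$,
$$\psi_\iota(n,\alpha)=\begin{cases}
(\alpha n^{-p/d})^{1-\frac d{p(r+1)}}, & \xi\le1,\\[1mm]
\alpha\, n^{1-p/d}\,\xi^{-(d-1)(1+\iota/2)/\kappa}, & 1\le\xi\le n^{\kappa/d},\\[1mm]
(\alpha n^{-b_\iota})^{\frac r{r+1+b_\iota}}, & \xi\ge n^{\kappa/d}.
\end{cases} \tag{3.2}$$
The three cases correspond to $h_\iota\le\delta^p$, $\delta^p\le h_\iota\le\delta$ and $h_\iota\ge\delta$. In the second case (3.1) reads $(\rho/\delta)^\kappa=\xi$. For $p\le d$,
$$\begin{aligned}
\psi_0&=\min\Bigl\{(\alpha n^{-p/d})^{\frac r{r+1}},\ (\alpha n^{-b_0})^{\frac r{r+1+b_0}}\Bigr\},\\
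\psi_1&=\min\Bigl\{\psi_0,\ (\alpha^2n^{-1-2p/d})^{\frac r{2r+3}},\ (\alpha n^{-b_1})^{\frac r{r+1+b_1}},\ n^{-\frac r{2r+1}}\Bigr\}.
\end{aligned} \tag{3.3}$$

**Remark 1.** For fixed $\alpha$, the bound (1.2) is the optimal deterministic rate exactly when $r\le p-1$ and either $p\le d$ or $r=p-1$ (up to logarithms at $p=d$). It is never the optimal randomized rate. For $p>d$ and $\xi\ge1$, the density can be estimated to within $n$ times the error of the surrogate, however large $p$ is. In contrast, (1.2) loses a fixed fraction of the exponent.

**Remark 2.** The theorem counts experiments, not arithmetic operations, and it does not treat noisy outcomes. For $p>d$, the least favorable systems for the first two cases of (3.2) use a region where $f$ is small. The upper bound also holds for inputs with a density bounded away from zero, but in these two cases we do not claim that it is sharp for them.

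The next theorem applies to any sufficiently smooth surrogate. For $p>d$ and $r\le p-1$ it shows that (2.3), with the non-sequential surrogate (2.2), attains $\psi_0$.

**Theorem 2.** *Let $p>d$ and assume (A1)–(A3). Let $\tau,\delta\in(0,1]$ be arbitrary with $h:=\tau^{1/(r+1)}\le\delta$, and let $\hat m$ satisfy*
$$\|\hat m\|_{(p)}\lesssim1,\qquad\|\hat m-m^*\|_\infty\lesssim\tau,\qquad\|\nabla(\hat m-m^*)\|_\infty\lesssim\tau/\delta.$$
*Then the estimate (2.3) satisfies*
$$\int|\hat g-g|\lesssim\tau^{\frac r{r+1}}\cdot\max\Bigl\{h^{1-\frac dp},\ (h/\delta)^{\frac{p-d}{p-1}}\Bigr\}.$$

## 4. Application to randomly sampled data

In Kohler and Krzyżak (2021) the inputs are not designed. They are independent copies $X_1,X_2,\dots$ of $X$, and the model can be run only finitely often. The lower bound with $\iota=1$ applies to this situation.

For an upper bound, suppose that we observe $m^*(X_i)$ for $i\le n$ and $m(X_i)$ for $i\le n+L$. Let $\hat m$ be the sum of an interpolant of $m$ with Hölder norm at most $C$ and an interpolant of the residuals $(m^*-m)(X_i)$ with Hölder norm at most $C\alpha$. Both exist by (A2).

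**Corollary 1.** *Assume (A1)–(A3), $f\gtrsim1$, $p>d$ and $r\le p-1$. Let $L\ge n\ge3$, $n'=n/\log n$ and $L/\log L\ge n'\alpha^{-d/(p-1)}$. Then, with probability at least $1-1/n$, the estimate (2.3) with $h^{r+1}=\alpha\, n'^{-p/d}$ has $L_1$ error $\lesssim\psi_0(n',\alpha)$.*

*Proof.* By a union bound, with the stated probability the two samples meet every subcube of side $c(\log n/n)^{1/d}$ and $c(\log L/L)^{1/d}$, respectively.

If $\phi$ vanishes on a set that meets every subcube of side $s$, then $\|\phi\|_\infty+s\|\nabla\phi\|_\infty\lesssim s^p\|\phi\|_{(p)}$. Indeed, on a cube whose side is a large multiple of $s$, the Taylor polynomial of $\phi$ is $\lesssim s^p\|\phi\|_{(p)}$ at these zeros. Markov's inequality for polynomials then bounds it and its gradient on the whole cube.

Apply this to both interpolation errors, and use Theorem 2 with $\delta=n'^{-1/d}$ and $\tau=\alpha\delta^p$. ∎

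Table 1 lists some exponents $\gamma$ of the rates $n^{-\gamma}$.

**Table 1.** *Exponents for fixed $\alpha$.*

| $d$ | $p$ | $r$ | bound (1.2) | optimal, deterministic | optimal, randomized |
|---|---|---|---|---|---|
| 3 | 2 | 1 | 1/3 | 1/3 | 7/15 |
| 2 | 3 | 1 | 3/4 | 7/8 | 1 |
| 2 | 10 | 1 | 5/2 | 77/18 | 163/37 |
| 2 | 3 | 5 | 5/4 | 5/3 | 35/19 |

## 5. Proofs

### 5.1. Auxiliary results

#### 5.1.1. Facts from tame geometry

"Definable" means definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ of van den Dries, Macintyre and Marker (1994). Semialgebraic sets are definable. Definability is preserved under composition, inversion, infima, upper limits and differentiation. We use three known results.

**(F1)** (Cluckers and Miller (2011), Theorem 1.3.) If $F(a,x)$ is semialgebraic and integrable in $x$ for every $a$, then $a\mapsto\int F(a,x)\,dx$ is definable.

**(F2)** (van den Dries (1998), Chapters 3 and 7.) For a definable family of functions of one variable there is a number $c$ such that the domain of each member can be cut at $c$ points into intervals on which it is $C^2$ and monotone.

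**(F3)** (Novikov and Zak (2023), Theorem 1.18, refining Binyamini and Novikov (2021).) Let $\{F_a\}$ be a definable family of maps $(0,1)^\ell\to[0,1]^{\ell'}$, and let $k\in\mathbb N$. There is a number $c$ such that, for each $a$, the cube $(0,1)^\ell$ is up to a null set the disjoint union of the images of at most $c$ maps $\Phi:(0,1)^\ell\to(0,1)^\ell$ with these properties:

- The $j$th component of $\Phi$ depends only on the first $j$ variables and is strictly increasing in the $j$th.
- Both $\Phi$ and $F_a\circ\Phi$ are $C^k$ with norm at most $c$.
- The maps $\Phi$ belong to finitely many definable families.

This form for families follows from the cited theorem by taking the parameters as the first coordinates and restricting to fibres.

#### 5.1.2. A decomposition into curves

**Lemma 1.** *Let $P$ and $w$ be polynomials of degree less than $p$, with $P$ nonconstant and $w>0$ on $Q$. The image of $w(v)\,dv$ on $Q$ under $P$ has a density $G$. There are a set $E\subset\mathbb R$ of at most $c$ points and at most $c$ charts $(I_i,t_i,\varphi_i,J_i)$, where $c=c(d,p)$, such that:*

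*(a) $I_i$ is a bounded open interval with endpoints in $E$, and $t_i:I_i\to(0,1)$ is an increasing bijection. The maps $\varphi_i:(0,1)^{1+d}\to Q$ and $J_i:(0,1)^{1+d}\to[0,\infty)$ have $C^{\lceil p\rceil}$ norm at most $c$, and $P(\varphi_i(t_i(z),\omega))=z$.*

*(b) For every bounded measurable $\phi$,*
$$\int_Q\phi\,w\,dv=\sum_i\int_{(0,1)^d}\int_{I_i}\phi\bigl(\varphi_i(t_i(z),\omega)\bigr)\,J_i(t_i(z),\omega)\,G(z)\,dz\,d\omega.$$

*(c) On each component of $I_i\setminus E$, the functions $G$ and $t_i$ are $C^2$, and $G$, $|G'|$, $t_i'$, $|t_i''|$ are monotone.*

*Proof.* Let $\nu=w\,dv$ on $Q$. Its image under $P$ is absolutely continuous, because $\nabla P\ne0$ almost everywhere. Take
$$G(z)=\limsup_{\eta\downarrow0}\nu\{|P-z|\le\eta\}/(2\eta)$$
where this is finite, and $G(z)=0$ otherwise.

Let $V$ have distribution $\nu/\nu(Q)$, and put $U=P(V)$. Define
$$H_j(x\mid z,v_1,\dots,v_{j-1})=\limsup_{\eta\downarrow0}\mathbf P\bigl\{V_j\le x\bigm|\|(U,V_1,\dots,V_{j-1})-(z,v_1,\dots,v_{j-1})\|\le\eta\bigr\},$$
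with $0/0=0$. This function is nondecreasing in $x$. By the differentiation theorem for measures, for almost every conditioning value it equals the conditional distribution function at all rational $x$. For $\omega\in(0,1)^d$ define recursively
$$\Gamma_j(z,\omega)=\inf\bigl(\{x\in[0,1]:H_j(x\mid z,\Gamma_1,\dots,\Gamma_{j-1})\ge\omega_j\}\cup\{1\}\bigr).$$
If $\omega$ is uniform and independent of $U$, then $(U,\Gamma(U,\omega))$ has the distribution of $(U,V)$. Hence
$$\int\phi\,d\nu=\iint\phi(\Gamma(z,\omega))\,G(z)\,d\omega\,dz, \tag{5.1}$$
and $P(\Gamma(z,\omega))=z$ outside a null set of $G(z)\,d\omega\,dz$.

By (F1), $G$ and $\Gamma$ are definable jointly in their arguments and in the coefficients of $P$ and $w$. Identify the $z$-axis with $(0,1)$ by an increasing semialgebraic diffeomorphism. Apply (F3), with $k=\lceil p\rceil+1$, to $\Gamma$ together with the indicator of the set $\{P(\Gamma(z,\omega))=z\}$. The indicator is constant on each image. Discard the maps for which it is zero.

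The remaining maps have the form $\Phi_i(t,\omega)=(z_i(t),\Omega_i(t,\omega))$. Let $I_i$ be the range of $z_i$, and put
$$t_i=z_i^{-1},\qquad \varphi_i=\Gamma\circ\Phi_i,\qquad J_i=\det\partial_\omega\Omega_i.$$
For fixed $z$, the substitution $\Omega_i(t_i(z),\cdot)$ in (5.1) gives (b). Let $E$ consist of the endpoints of the $I_i$ and of the points which (F2) provides for $G,|G'|,t_i,t_i',|t_i''|$. Then (a) and (c) hold. ∎

The essential point is that the exceptional values $E$ do not depend on the curve parameter $\omega$.

#### 5.1.3. A measure preserving Whitney function

Call a $C^\infty$ function $B:Q\to[0,1]$ a *block* if $B(v)=v_1$ near $\partial Q$. Its *density* is the density of $B(V)$ for uniform $V$.

Suppose that a function equals $y_0+\ell v_1$ on a box in $Q$, where $v\in Q$ denotes the affine coordinates of the box. *Inserting* $B$ means replacing the function on this box by $y_0+\ell B(v)$. Let the box have volume $\lambda$ and shortest side $s$, and let $B$ have density $1+e$. Then the function changes by $\lesssim\ell s^{-p}\|B-v_1\|_{(p)}$ in Hölder norm, and its density changes by $(\lambda/\ell)\,e((y-y_0)/\ell)$. For simultaneous insertions into boxes with disjoint interiors, the Hölder norm of the change is bounded by a constant times the largest individual norm.

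**Lemma 2.** *For every integer $k\ge0$ there is a block $W_k$ with density $1$ and with the following properties.*

*(a) There are $2^{kd}$ congruent cubes of side $\asymp2^{-k}$, called cores, on each of which $W_k$ is an increasing affine function of the first coordinate. Their images are intervals of equal length $\asymp2^{-kd}$ with disjoint interiors.*

*(b) $\|W_k\|_{(p)}\lesssim2^{k(q-d)}$ if $p\ne d$, and $\|W_k\|_{(p)}\lesssim(k+1)^c$ if $p=d$.*

*Proof.* Let $\eta\in(0,1/8]$ and $M=2^{d-1}$. Choose a cutoff in $C_c^\infty(0,1)$ with values in $[0,1]$, equal to one on $[\eta,1-\eta]$, whose $j$th derivative is $O(\eta^{-j})$. Divide $[0,1]^{d-1}$ into $M$ congruent cubes and $[0,1]$ into $M$ congruent intervals. Let $\chi_i(v')$ be the rescaled product cutoffs on the cubes, and let $\lambda_i(y)$ be the rescaled cutoffs on the intervals. Set
$$\pi(y\mid v')=1+(1-\eta)\sum_{i=1}^M\chi_i(v')\Bigl(M\lambda_i(y)-\sum_{j=1}^M\lambda_j(y)\Bigr).$$
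Then $\pi\ge\eta$, $\int\pi\,dy=1$ and $\int\pi\,dv'=1$. Let $B^\eta(v_1,v')$ be the $v_1$-quantile of $\pi(\cdot\mid v')$. This is a block with density $1$, and implicit differentiation gives $\|B^\eta\|_{(p)}\lesssim\eta^{-c}$.

On the plateau of $\chi_i$, the density $\pi(\cdot\mid v')$ does not depend on $v'$. There it equals $\pi_0=1+(1-\eta)(M-1)$ on the plateau of $\lambda_i$. So $B^\eta$ is affine in $v_1$ with slope $1/\pi_0$ on a box with first side at least $1-3\eta$ and other sides $(1-2\eta)/2$. Each of these $M$ boxes contains two cubes of side $(1-3\eta)/2$, one behind the other in the first coordinate. The images of these $2^d$ cubes have disjoint interiors and a common length in $[(1-3\eta)2^{-d},2^{-d}]$.

Start with the function $v_1$ on $Q$. For $j=0,\dots,k-1$, insert $B^{\eta_j}$ into every cube of generation $j$, where
$$\eta_j=\tfrac18\min\{j+1,k-j\}^{-2}.$$
The density remains $1$. Since $\sum_j\eta_j\lesssim1$, the cubes of generation $j$ have side $\asymp2^{-j}$ and images of length $\asymp2^{-jd}$. This proves (a). Finally,
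$$\|W_k\|_{(p)}\lesssim1+\sum_{j<k}2^{j(p-d)}\eta_j^{-c},$$
which gives (b). ∎

### 5.2. A general result on the density of a surrogate model

**Lemma 3.** *Let $p>d$, assume (A1)–(A3), and let $1/\rho\in\mathbb N$. Suppose that $\|\hat m\|_{(p)}\lesssim1$ and $\|\hat m-m^*\|_\infty\lesssim\rho^p$. Let $\varepsilon=c_2\rho^p$, where $c_2$ is any sufficiently large constant. From $f,\hat m,\rho,\varepsilon$ alone one can define*

- *a union $A$ of $\lesssim\rho^{-d}$ intervals of length $6\varepsilon$;*
- *$\lesssim\rho^{-d}$ families of curves $x_{i,\omega}(t)=x_i+\rho\varphi_i(t,\omega)$ in $Q$, with $\varphi_i$ as in Lemma 1;*
- *functionals $F_i(y,\omega;D)$, defined for $y\notin A$ and $D\in C^2(0,1)$ with $\|D\|_{C^2}\le\varepsilon/2$,*

*with the following properties. The residuals $D_{i,\omega}=(m^*-\hat m)\circ x_{i,\omega}$ lie in the domain of $F_i$, and for almost all $y\notin A$,*
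$$\hat g_0(y)=\sum_i\int F_i(y,\omega;0)\,d\omega,\qquad g(y)=\sum_i\int F_i(y,\omega;D_{i,\omega})\,d\omega. \tag{5.2}$$
*Moreover, there are functions $\Lambda_i$, independent of $\omega$, such that*
$$|F_i(y,\omega;D)-F_i(y,\omega;\bar D)|\le\Lambda_i(y)\,\|D-\bar D\|_{C^1},\qquad\int_{\mathbb R\setminus A}\Lambda_i\lesssim1. \tag{5.3}$$

*Proof.* *In the first step* we localize. Partition $Q$ into cubes $x_R+\rho Q$ and fix one of them. Let $P(v)$ be the Taylor polynomial of $\hat m(x_R+\rho v)$ of degree $\lceil p\rceil-1$. The functions $\hat m(x_R+\rho\,\cdot)-P$ and $(m^*-\hat m)(x_R+\rho\,\cdot)$ have supremum norm and top Hölder seminorm $\lesssim\rho^p$. By interpolation, their full Hölder norms are $\lesssim\rho^p$. If $P$ is constant, put $[P-3\varepsilon,P+3\varepsilon]$ into $A$; the cube then contributes nothing outside $A$.

Otherwise, Taylor expansion of $f$ gives
$$\rho^df(x_R+\rho v)=\vartheta_1(v)w_1(v)+\vartheta_2(v)w_2(v).$$
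Here $w_1>0$ is the Taylor polynomial of the left side plus $c\rho^{p+d}$, $w_2=\rho^{p+d}$, $\vartheta_1=1$ and $\|\vartheta_2\|_{C^1}\lesssim1$.

Apply Lemma 1 to $(P,w_1)$ and to $(P,w_2)$, and in both cases put $E+[-3\varepsilon,3\varepsilon]$ into $A$. Since $g$ is bounded, in both cases every interval $I$ of length $\varepsilon$ satisfies
$$\int_IG\le\mathbf P\{\operatorname{dist}(Y,I)\le\varepsilon\}+c\rho^{p+d}\lesssim\varepsilon. \tag{5.4}$$
The index $i$ runs over all cubes, both weights and all charts. From now on we fix a chart and omit $i$.

*In the second step* we define $F$. Let $z\in I$ have distance more than $2\varepsilon$ from $E$. Monotonicity of $G$ and $t'$, together with (5.4) and $\int_It'\le1$, gives
$$G(z)\lesssim1,\qquad0\le t'(z)\le1/(2\varepsilon). \tag{5.5}$$
Given $\omega$ and $D$, put
$$e=(\hat m(x_R+\rho\,\cdot)-P)\circ\varphi(\cdot,\omega)+D.$$
As $p>2$, for large $c_2$ we have $\|e\|_{C^2}\le\varepsilon$ and $\|D_\omega\|_{C^2}\le\varepsilon/2$. At the point $x_\omega(t(z))$, the surrogate takes the value $z+e(t(z))$ with $D=0$. The function $m^*$ takes this value with $D=D_\omega$.

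Let $y\notin A$. Any solution $z\in I$ of $z+e(t(z))=y$ lies in the window $[y-\varepsilon,y+\varepsilon]$. If $y\notin I$, there is no solution and we set $F=0$. If $y\in I$, then (5.5) holds on the window, so the left side has derivative in $[1/2,3/2]$ there. Hence there is exactly one solution $z$, and we set
$$F(y,\omega;D)=\Psi_e(z),\qquad\Psi_e(z)=\frac{G(z)\,J(t(z),\omega)\,\vartheta(\varphi(t(z),\omega))}{1+e'(t(z))\,t'(z)}.$$
Lemma 1(b) and the substitution $y=z+e(t(z))$ give (5.2).

*In the third step* we prove (5.3). Let $\bar e,\bar z$ correspond to $\bar D$, and put $\Delta=\|D-\bar D\|_{C^1}$. Then $|z-\bar z|\le2\Delta$. On the window, (5.5) yields
$$|\Psi_e-\Psi_{\bar e}|\lesssim\Delta\,t',\qquad|\Psi_e'|\lesssim|G'|+t'+\varepsilon t'^2+\varepsilon|t''|\lesssim\lambda,$$
where $\lambda=|G'|+t'+\varepsilon|t''|$. Each summand of $\lambda$ is monotone on the window. So the first part of (5.3) holds with $\Lambda(y)=c(\lambda(y-\varepsilon)+\lambda(y+\varepsilon))$ on $I\setminus A$, and $\Lambda=0$ elsewhere.

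The points of $I$ at distance more than $2\varepsilon$ from $E$ form a bounded number of intervals. On each of them,
$$\int|G'|\le\sup G\lesssim1,\qquad\int t'\le1,\qquad\varepsilon\int|t''|\le\varepsilon\sup t'\le\tfrac12.$$
Thus $\int\Lambda\lesssim1$. ∎

### 5.3. Proof of Theorem 2

Put $\Delta_y(x)=K_h(y-m^*(x))-K_h(y-\hat m(x))$. Whenever $\tau\le h$, we have
$$|\Delta_y(x)|\lesssim\tau h^{-2}\,I_{\{|m^*(x)-y|\le ch\}}. \tag{5.6}$$
Since $g$ is bounded and $|K_h*g-g|\lesssim h^r$, this gives
$$\|\tilde g_h-g\|_\infty\lesssim h^r+\tau/h. \tag{5.7}$$
Here $\tau/h=h^r$. So $g(y)$ lies in the interval onto which (2.3) projects $\hat g_0(y)$, and therefore
$$|\hat g-g|\le\min\{2c_1h^r,\ |\hat g_0-g|\}.$$

Let $\rho=\max\{h^{1/p},(h/\delta)^{1/(p-1)}\}$. Then $\tau\le h=\rho^{p-1}\min\{\rho,\delta\}\le\rho^p$. Rounding $1/\rho$ up to an integer changes only constants. In Lemma 3 we have $\|D_{i,\omega}\|_{C^1}\lesssim\tau(1+\rho/\delta)$. Using the first bound on $A$ and the second outside $A$, we get
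$$\int|\hat g-g|\lesssim\rho^{p-d}h^r+\rho^{-d}\tau(1+\rho/\delta)\asymp\rho^{p-d}(h^r+\tau/h)=2\rho^{p-d}h^r.\qquad∎$$

### 5.4. Proof of the upper bound in Theorem 1

Write $h=h_\iota$, and let $\rho,u,N,\tau$ denote the values at $h$. By (3.2) and (3.3), changing $n$ by a bounded factor changes $\psi_\iota$ by a bounded factor. So it suffices to use $\lesssim n$ evaluations. For bounded $n$ we use the estimate for $n=1$ with $\hat m=m$, which needs no evaluation. Otherwise $\hat m$ is given by (2.2). All estimates are set to zero outside $[-2C,2C]$, where $g$ vanishes.

*In the first step* we treat $h\le\delta$ in the cases that need no new estimate.

If $\tau>h$, then (3.1) forces $\iota=1$ and $N>1$. For $p\ge d$ this is impossible, because $h<\tau\le\delta^p$ gives $N=1$. Thus $u=1$ and $h^r=(nh)^{-1/2}$. The ordinary kernel estimate based on $n$ independent copies of $Y$ then has risk $\lesssim h^r$.

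If $\tau\le h$ and $N^\iota=1$, then $h^{r+1}=\tau$. We use (5.7) for $p\le d$ and Theorem 2 for $p>d$.

*In the second step* let $\tau\le h\le\delta$, $\iota=1$ and $N=nh/u>1$, so that $h^r=(\tau/h)N^{-1/2}$. For $p>d$ let $A$ be the set of Lemma 3, which applies because $\tau\le h\le\rho^p$. For $p\le d$ let $A=[-2C,2C]$. We estimate $g$ on $A$.

Let $B=\{x:\operatorname{dist}(\hat m(x),A)\le ch\}$, with $c$ so large that $\Delta_y=0$ outside $B$ for all $y\in A$. Every $O(h)$-neighborhood of $A$ has measure $\lesssim u$, so $\mathbf P_X(B)\lesssim u$. Draw $X_1,\dots,X_n$ from $\mathbf P_X$ conditioned on $B$, and use the estimate
$$\tilde g_h(y)+\frac{\mathbf P_X(B)}n\sum_{j=1}^n\Delta_y(X_j).$$
The sum is omitted if $\mathbf P_X(B)=0$. The mean is $K_h*g(y)$, and by (5.6) the variance is at most
$$\mathbf P_X(B)\,\mathbf E\Delta_y(X)^2/n\lesssim u\tau^2/(nh^3)=h^{2r}.$$
So the expected error on $A$ is $\lesssim uh^r$.

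*In the third step* we estimate $g$ outside $A$ in the same situation, with $p>d$. Here $\rho>\delta$. Put $M=\lceil\rho/\delta\rceil$, so that $N\asymp M^{d-1}$.

By (2.1) and rescaling, each residual $D=D_{i,\omega}$ satisfies $\|D\|_{(p)}\lesssim\alpha\rho^p$ and $\|D\|_{C^1}\lesssim\tau M$. Let $D^{(0)}=0$ and $D^{(j)}=\mathcal I_{2^jM}D$ for $j\ge1$. Computing $D^{(j)}$ takes $\lesssim2^jM$ evaluations of $m^*$ on the curve $x_{i,\omega}$. By (2.1), all $D^{(j)}$ lie in the domain of $F_i$ if $c_2$ is large, and
$$\|D^{(j)}-D\|_{C^1}\lesssim\tau M\,2^{-j(p-1)}\qquad(j\ge0). \tag{5.8}$$

Choose $j_*\ge1$ with $2^{j_*}\asymp M^{d-1}$, and put $n_j=\lceil M^{d-1}2^{-3j/2}\rceil$. With independent uniform $\omega_{ijl}$, our estimate is
$$\hat g_0(y)+\sum_i\sum_{j=1}^{j_*}\frac1{n_j}\sum_{l=1}^{n_j}\Bigl[F_i(y,\omega;D^{(j)}_{i,\omega})-F_i(y,\omega;D^{(j-1)}_{i,\omega})\Bigr]_{\omega=\omega_{ijl}}.$$
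The number of evaluations is $\lesssim\rho^{-d}\sum_jn_j2^jM\lesssim\rho^{-d}M^d\lesssim n$.

The expectations telescope in $j$. By (5.2), (5.3) and (5.8), the expected absolute error at almost every $y\notin A$ is
$$\lesssim\sum_i\Lambda_i(y)\,\tau M\Bigl(2^{-j_*(p-1)}+\sum_{j=1}^{j_*}2^{-j(p-1)}n_j^{-1/2}\Bigr)\lesssim\sum_i\Lambda_i(y)\,\tau MN^{-1/2},$$
because $p-1>1$. The integral of the right side is
$$\lesssim\rho^{-d}\tau MN^{-1/2}\asymp u(\tau/h)N^{-1/2}=uh^r.$$

*In the fourth step* let $h>\delta$. Put $s=(nh)^{-1/(d-1)}$. Then $u=1$, $N=nh$ and $\tau=\alpha s^p\le h$. Moreover $\delta^p\le\delta^{d/(d-1)}\le s\le\delta$.

Partition $Q$ into cubes of side $\asymp s$. On each cube, $m^*$ differs by at most $cs$ from the value of $\hat m$ at the center. Call a cube active if this value is within $cs$ of the grid $y_0+h\mathbb Z$. Averaging over $y_0\in[0,h)$ shows that $y_0$ can be chosen, from $\hat m$ alone, so that $\lesssim s^{-d}\cdot s/h=n$ cubes are active.

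On each active cube, polynomial interpolation of $m^*-m$ at a bounded number of points gives a function $\tilde m$ with $|\tilde m-m^*|\le c\tau$. For a grid point $y$, the indicator of $\{m^*\le y\}$ is now known outside
$$B_y=\{x\text{ in an active cube}:|\tilde m(x)-y|\le c\tau\},$$
and $\mathbf P_X(B_y)\lesssim\tau$. So $\mathbf P\{Y\le y\}$ is known up to an error $\lesssim\tau$. If $\iota=1$, sampling $\lceil nh\rceil$ points from $\mathbf P_X$ conditioned on $B_y$ reduces the expected error to $\lesssim\tau N^{-1/2}$. Only $\lesssim1/h$ grid points are relevant, so the total cost is $\lesssim n$.

The distribution function of $Y$ has Hölder smoothness $r+1$. Interpolate its estimated values by polynomials of degree $\lceil r\rceil$ on consecutive groups of $\lceil r\rceil$ grid intervals, and differentiate. The expected $L_1$ error is $\lesssim h^r+\tau N^{-\iota/2}/h\asymp h^r$. ∎

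### 5.5. Proof of the lower bounds in Theorem 1

Keep the notation $h,\rho,u,N,\tau$, and assume first that $p\ne d$. With a small constant $c_3>0$, put
$$a=c_3\min\{1,\tau/h\}=c_3h^rN^{\iota/2}.$$

*In the first step* we turn blocks into models. Fix a $C^\infty$ density $g_0$, supported in $[0,1]$, which equals a constant $c_0>0$ on $[1/3,2/3]$. For an increasing smooth bijection $s$ of $[0,1]$ set
$$m_0(x)=s(x_1),\qquad f(x)=g_0(s(x_1))\,s'(x_1). \tag{5.9}$$
Then $m_0(X)$ has density $g_0$.

Choose $s'=u+(1-u)\beta$, where $\beta$ is a fixed $C^\infty$ density on $[0,1]$ that is symmetric about $1/2$ and vanishes on $[1/3,2/3]$. Let $S=[1/3,2/3]\times[0,1]^{d-1}$ and $Z(x)=(3x_1-1,x_2,\dots,x_d)$. On $S$ we have $f=c_0u$ and $m_0=y_0+(u/3)Z_1$ for some $y_0$.

For a block $V$, let $m_V$ equal $y_0+(u/3)\,V\circ Z$ on $S$ and $m_0$ elsewhere. If $V$ has density $1+e$, then $m_V(X)$ has density
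$$g_0(y)+c_0\,e\bigl(3(y-y_0)/u\bigr). \tag{5.10}$$

*In the second step* we construct at least $16n$ boxes with disjoint interiors, called cells. They are arranged in groups of $N'\asymp N$ cells. We also construct blocks $V_\theta$, indexed by one sign in $\{-1,0,1\}$ per cell, with the following properties.

1. $V_\theta(v)$ depends on $\theta$ only if $v$ is interior to a cell, and then only through the sign of this cell.
2. $u\|V_0\|_{(p)}\lesssim1$ and $u\|V_\theta-V_0\|_{(p)}\lesssim\alpha ah/\tau$.
3. $V_\theta$ has density $1+\sum_le_{l,\bar\theta_l}$, where $\bar\theta_l$ is the mean sign in group $l$. The function $e_{l,x}$ is smooth and supported in an open interval $I_l$. These intervals are disjoint, have equal lengths, and have total length $\gtrsim1$. For $0\le j\le\lceil r\rceil$,
$$|e_{l,x}^{(j)}|\lesssim a|x|\,(h/u)^{-j},\qquad\int|e_{l,x}-e_{l,x'}|\gtrsim a\,|x-x'|\,|I_l|. \tag{5.11}$$

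Fix nonzero functions $w\in C_c^\infty(0,1)$ and $\zeta\in C_c^\infty((0,1)^{d-1})$ with $\int w=0$, $|w|\le1$ and $0\le\zeta\le1$. For $|t|\le1/2$, let $B_t(v_1,v')$ be the $v_1$-quantile of the density $1+t\zeta(v')w$. This is a block with density $1+t(\int\zeta)w$, and $\|B_t-v_1\|_{(p)}\lesssim|t|$.

*Case $\rho\ge\delta$.* Take $V_0=W_k$ with $2^{-k}\asymp\rho$. Let
$$\delta_1=\max\{\delta,h\},\qquad\delta_2=\min\{\delta,(nh)^{-1/(d-1)}\}.$$
Then $\delta_2\le\delta_1\le\rho$, $\delta_1\delta_2^{d-1}=1/n$, $\rho^{d-1}\delta_1=h/u$ and $\tau=\alpha\delta_2^p$.

Cut the cores into congruent cells with first side $\asymp\delta_1$ and other sides $\asymp\delta_2$, finely enough to obtain at least $16n$ cells. A group consists of the cells of one core that have the same range of the first coordinate. It has $\asymp(\rho/\delta_2)^{d-1}=N$ cells. Its volume and the length of its image $I_l$ are both $\asymp h/u$.

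Insert $B_{a\theta_i}$ into cell $i$. The function changes by $\lesssim a(h/u)\delta_2^{-p}$ in Hölder norm. The function $e_{l,x}$ is $w$, rescaled to $I_l$ and multiplied by $ax$ and a factor $\asymp1$. Properties 1–3 follow.

*Case $\rho<\delta$.* Now $N=1$, $h/u=\rho^d$ and $\tau=\alpha\delta^p$. Take $W_k$ with $2^{-k}\asymp\delta$ and $2^{kd}\ge16n$. Each of its cores is a cell and forms a group by itself. We construct three blocks $U_{-1},U_0,U_1$ to be inserted into these cells.

Choose $k'$ larger than a suitable constant, with $2^{k'}\asymp\delta/\rho$. Let $W^\pm$ arise by inserting $B_{\pm1/2}$ into all cores of $W_{k'}$. Take two disjoint closed cubes $Q^\pm$ of side $1/4$ in the interior of $Q$, with the same range of the first coordinate. Let $U_0$ arise from $v_1$ by inserting $W^\pm$ into $Q^\pm$. These two insertions change the density by $o$ and $-o$. Here $o$ is a sum of $2^{k'd}$ disjointly supported copies of $w$, of height $\asymp1$ and width $\asymp2^{-k'd}$. So $U_0$ has density $1$, and $\|U_0\|_{(p)}\lesssim2^{k'(q-d)}$.

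Fix $\chi\in C_c^\infty((0,1)^d)$ with $\chi=1$ on $Q^+$ and $\chi=0$ on $Q^-$. Put $\sigma=a2^{-k'd}$ and $U_x=U_0+x\sigma\chi$. For small $c_3$ this is a block. It differs from $v_1+x\sigma\chi$ only on $Q^\pm$, where $\chi$ is constant. Hence its density is the density of $v_1+x\sigma\chi$ plus $o(\cdot-x\sigma)-o$.

The first of these two terms is $1+O(|x|\sigma)$ in every $C^j$ norm. The second has $j$th derivative $\lesssim a|x|2^{k'dj}$. For small $c_3$ the shifted copies of $w$ stay in their disjoint intervals, so
$$\int|o(\cdot-x\sigma)-o(\cdot-x'\sigma)|\gtrsim2^{k'd}\sigma|x-x'|=a|x-x'|.$$
Since $k'$ is large, this dominates the contribution $O(\sigma)$ of the first term.

Let $V_\theta$ arise from $W_k$ by inserting $U_{\theta_i}$ into cell $i$. Rescaling gives property 3, and property 1 is clear. Property 2 follows from Lemma 2 and the estimates
$$u\delta^{d-q}\le1,\qquad u\delta^{d-p}(\delta/\rho)^{q-d}=\delta^{q-p}\le1,\qquad u\delta^{d-p}\sigma\asymp ah\delta^{-p}.$$

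In both cases take $m=m_{V_0}$ and $m^*=m_{V_\theta}$. Property 2 gives (A2), because $ah\le\tau$. By (5.10) and (5.11), (A3) holds whenever
$$|\bar\theta_l|\le4N'^{-\iota/2}\quad\text{for all }l. \tag{5.12}$$
Assumption (A1) is clear from (5.9). All constants depend only on $d,p,r$, and this determines $C_0$.

*In the third step* let $\iota=0$. Run the procedure with $\theta=0$. Then let $\theta$ be $0$ on the cells whose interior was visited and $1$ on all others. The procedure returns the same estimate for $\theta$ and $-\theta$, and both satisfy (5.12). At least $15/16$ of the signs are nonzero. By (5.10) and (5.11), the two output densities have $L_1$ distance $\gtrsim ua\asymp uh^r$.

*In the fourth step* let $\iota=1$. Let $S_l=N'\bar\theta_l$. Let $\Pi$ be the distribution of independent symmetric signs $\pm1$, conditioned on $|S_l|\le4\sqrt{N'}$ for every $l$. Let $\Pi_l$ be the same distribution with the condition on group $l$ omitted. By Chebyshev's inequality, their total variation distance is at most $1/16$.

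We may condition on the internal randomness of the procedure, extend it arbitrarily to all $\theta$, and reveal to it the sign of every visited cell. Let $n_l$ be the number of revealed signs in group $l$. Let $\hat S_l$ be the value of $S_l$ whose output density is closest to $\hat g$ in $L_1$ on $y_0+(u/3)I_l$. By (5.10), (5.11) and the triangle inequality,
$$\int|\hat g-g|\gtrsim ua\sum_l|I_l|\,|\hat S_l-S_l|/N'. \tag{5.13}$$

Under $\Pi_l$, given the revealed signs, the remaining signs of group $l$ are independent and symmetric. A sum of $j\ge1$ such signs has atoms of size at most $\min\{1/2,j^{-1/2}\}$, at mutual distance $2$. So it lies within $\sqrt j/4$ of a given number with probability at most $1/2$. Consequently,
$$\Pi\{n_l\le N'/2,\ |\hat S_l-S_l|\le\sqrt{N'}/6\}\le\tfrac12+\tfrac1{16}.$$
As there are at least $16n$ cells, at most one eighth of the groups have $n_l>N'/2$. The average over $l$ of $\Pi\{|\hat S_l-S_l|>\sqrt{N'}/6\}$ is therefore at least $5/16$. By (5.13), the Bayes risk is $\gtrsim uaN^{-1/2}\asymp uh^r$. This proves (a) for $p\ne d$.

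*In the fifth step* we treat $p=d$ and prove (b). In (5.9) take the fixed function $s$ with $s'(t)$ proportional to $\exp(-1/|t-1/2|)$. For $u'\in(0,1]$ let
$$S=\{x\in Q:u'/12\le s(x_1)-1/2\le u'/6\},\qquad Z(x)=\Bigl(\frac{12(s(x_1)-1/2)}{u'}-1,\ x_2,\dots,x_d\Bigr).$$
Then $\mathbf P_X(S)=c_0u'/12$, the vector $Z(X)$ is uniform given $X\in S$, and $m_0=y_0+(u'/12)Z_1$ on $S$. So the first step applies with $u'/12$ in place of $u/3$.

On $S$, with $t=x_1-1/2$, we have $u'\asymp t^2e^{-1/t}$. Hence $|s^{(j)}|\lesssim u't^{-2j}\lesssim u'\log^{2j}(2/u')$ for $1\le j\le\lceil p\rceil$. Thus composition with $Z$ increases Hölder norms by at most a fixed power of $\log(2/u')$. For $p=d$, Lemma 2 costs in addition a fixed power of $\log(2/h)$ in property 2.

Let $\Lambda$ be a sufficiently high power of $\log(e/h)$. Take $u'=u/\Lambda$ and replace $a$ by $a\Lambda^{-r}$. Since $u\ge h$, the factor $1/\Lambda$ absorbs both logarithmic losses in (A2). The smaller value of $a$ preserves (A3) at the new scale $h/\Lambda$. The third and fourth steps now give the lower bound $\Lambda^{-1-r}uh^r$. By (3.1), $\log(e/h)\lesssim\log(2n/\alpha)$.

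Finally, let $p<d$ and $r\le d-1$, so that $u=1$. For uniform $X$, the function $m_0(x)=x_1+\dots+x_d$ has a B-spline as its output density, and this density satisfies (A3). Use the affine map
$$Z(x)=4d\,\bigl(m_0(x)-d/2,\ x_2-1/2,\dots,x_d-1/2\bigr)$$
and $S=Z^{-1}(Q)\subset Q$. Then $Z(X)$ is uniform given $X\in S$, and $m_0=d/2+Z_1/(4d)$. The second, third and fourth steps apply without logarithmic loss. ∎
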